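# When many worlds agree: the null behavior of multi-marginal optimal transport bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Ge and Qian bound the mean square of an individual treatment contrast from below by a multi-marginal optimal transport (MOT) value, and read a significantly positive estimate as evidence of an effect. We ask how large the estimate is when there is no effect. The estimate is the sum of a baseline, which uses only the sample means, and a transport correction. Take $K\ge3$ arms, $m$ observations per arm, and bounded $d$-dimensional outcomes with a nondegenerate null distribution. We prove that the correction is asymptotic to $c\,m^{-2(K-1)/d}$, where $c\in(0,\infty)$ is given by a variational problem on a Poisson hypertree. This is a multi-marginal counterpart of the Ajtai–Komlós–Tusnády theorem, in which no dimension is exceptional and every added arm improves the exponent. We treat every $L^p$ cost, and for the $L^\infty$ cost we find the constant explicitly. As a consequence, the limiting null distribution of the estimate is a weighted chi-square for $d<2(K-1)$ and a point mass for $d>2(K-1)$.

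## 1 Introduction

In an experiment with $K$ arms, a unit has potential outcomes $Y(1),\dots,Y(K)\in\mathbb R^d$ and reveals only one. The data determine the marginal laws $\mu_1,\dots,\mu_K$ but not their coupling. Gao, Ge and Qian (2024) therefore study

$$\mathrm{MW}_2^2(\mu)=\min_{\pi\in\Gamma(\mu_1,\dots,\mu_K)}\int\Big|\frac1K\sum_k y_k\Big|^2\,d\pi,$$

where $\Gamma$ is the set of couplings. Once the coefficients of a contrast are absorbed into the outcomes, $K^2\mathrm{MW}_2^2(\mu)$ is the sharp lower bound on the mean square of that contrast.

They estimate this value by plugging in the empirical measures $\hat\mu_k$ of $m=n/K$ independent observations per arm. For fixed $K$, their error bound is $m^{-1/2}$, $m^{-1/2}\log m$ or $m^{-2/d}$ according as $d<4$, $d=4$ or $d>4$.

### 1.1 Motivating example

Two binary treatments do not interact if $Y(1,1)-Y(1,0)-Y(0,1)+Y(0,0)=0$ for every unit. After absorbing the signs we have $K=4$ and $\mathrm{MW}_2^2(\mu)=0$. The estimate is nevertheless positive. With $\tau$ denoting the sum of the $K$ sample means,

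$$K^2\,\mathrm{MW}_2^2(\hat\mu)=|\tau|^2+M_2^2,\qquad M_p:=\min_{\pi\in\Gamma(\hat\mu_1,\dots,\hat\mu_K)}\Big\|\sum_k y_k-\tau\Big\|_{L^p(\pi)}.\tag{1}$$

The first term is the baseline of Gao, Ge and Qian. The second is what MOT adds, and it exceeds 70% of the baseline in their three detection examples. How much of such a correction can sampling noise produce?

For scalar outcomes, their theorem gives $M_2^2=O_P(m^{-1/2})$. Transporting each $\hat\mu_k$ to $\mu_k$ gives at best $O_P(m^{-1})$. We show that under a nondegenerate null the exact order is $m^{-6}$.

### 1.2 Our approach

With two arms, the identity $f_1(y_1)+f_2(y_2)=0$ on $\{y_1+y_2=0\}$ has a solution for every $f_1$. Each solution is a conservation law that the samples violate, so all sampling fluctuations must be paid for by transport.

With three or more arms, the corresponding identity has only affine solutions. Only the fluctuation of the mean must be paid for, and (1) has already removed it. What remains is the need for each observation to find partners among $m^{K-1}$ tuples, whose sums are spaced about $m^{-(K-1)/d}$ apart. We prove that this requirement determines the order of $M_p$.

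### 1.3 Contributions

1. For $K\ge3$, $d\ge1$ and $1\le p<\infty$, we prove that $m^{(K-1)/d}M_p$ converges to a positive finite constant, which we characterize (Theorem 3.1).
2. We determine $M_\infty$ to first order, with an explicit constant (Theorem 3.2). For three uniform samples on $[-1,1]$, it is asymptotic to $2\log m/m^2$.
3. We obtain the limiting null distribution of the plug-in estimator in every dimension (Corollary 3.3).

**Notations.** The notation used in the proofs is collected in Appendix A.

### 1.4 Related works

#### 1.4.1 MOT and joint mixability

Marginals that admit a coupling with constant sum are called jointly mixable (Wang and Wang, 2016). Thus $M_p$ measures how far the samples are from being jointly mixable. Gao, Ge and Qian suggest comparing such measures across $p$, and our theorems do so for random samples. Kravtsova (2025) derives null distributions for MOT with the barycenter cost on finite spaces. To our knowledge, the order of $M_p$ for continuous outcomes and $K\ge3$ was not known.

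#### 1.4.2 Random matching

**Two samples.** For $K=2$, problem (1) is Euclidean bipartite matching after centering. The classical rates for that problem are due to Ajtai, Komlós and Tusnády (1984) and, for $p=\infty$, to Leighton and Shor (1989) and Shor and Yukich (1991). For limiting constants, see Ambrosio, Stra and Trevisan (2019), Goldman and Trevisan (2021) and Armegioiu et al. (2026). Arguments that move each sample separately cannot give a bound on $M_p$ below $m^{-1/d}$.

**Independent costs.** Our hypertree is modeled on the tree of Aldous (2001). Multi-index assignment with independent costs is studied by Martin, Mézard and Rivoire (2005) and Frankston et al. (2021). The idea that overlapping sums look independent at fine scales appears in number partitioning (Mertens, 2000).

The closest proofs are those of Krivelevich (1996) and Devlin and Kahn (2017) on perfect fractional matchings in random hypergraphs. We adapt the level-set argument in Lemma 4.1 of Devlin and Kahn. Their proof also uses independent edge choices and the fact that all large vertex sets span an edge. Both fail here. Our $m^K$ costs are functions of $Km$ observations, and the points whose first coordinate exceeds the mean of their arm by a small constant span no cheap edge.

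**Organization.** Section 2 states the assumption and gives examples. Section 3 presents the results with proof sketches, and Section 4 lists open directions. Complete proofs are in the appendices.

## 2 MOT formulation of the null hypothesis

Throughout, $K\ge3$ and $d\ge1$ are fixed, the $K$ samples are independent, and $m\to\infty$. Table 1 compares our rate with the two-sample rates.

| Order of $M_2^2$ | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $K=2$, uniform on a cube (known) | $m^{-1}$ | $m^{-1}\log m$ | $m^{-2/d}$ |
| $K\ge3$, regular null (Theorem 3.1) | $m^{-2(K-1)}$ | $m^{-(K-1)}$ | $m^{-2(K-1)/d}$ |

*Table 1: Size of the transport correction under the null.*

### 2.1 Regular nulls

Let $H=\{y\in(\mathbb R^d)^K:\sum_ky_k=0\}$. We equip $H$ with Lebesgue measure in any $K-1$ of the coordinates.

**Definition 2.1.** The marginals form a *regular null* if the following hold.

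- **(A1)** Each $\mu_k$ has a density $\rho_k$ that vanishes outside a bounded open convex set $\Omega_k$, and is bounded above and away from zero on $\Omega_k$.
- **(A2)** $-\overline{\Omega_k}\subset\sum_{l\ne k}\Omega_l$ for every $k$.
- **(A3)** Some coupling $\gamma$ is concentrated on $H$ and has a density that is positive almost everywhere on $H\cap\prod_k\Omega_k$.

No smoothness is assumed, and $\gamma$ need not be the true law of the potential outcomes.

Let $q_k(x)$ be the value at $-x$ of the convolution of the $\rho_l$ with $l\ne k$. This function is uniformly continuous because $K\ge3$. By (A1) and (A2),

$$q_*:=\min_k\min_{x\in\overline{\Omega_k}}q_k(x)>0.$$

Let $\nu$ be the measure on $H$ with density $\prod_k\rho_k(y_k)$. It disintegrates as $\nu=\int\nu_{k,x}\,\mu_k(dx)$. Here $\nu_{k,x}$ has density $\prod_{l\ne k}\rho_l(y_l)$ on $\{y\in H:y_k=x\}$ and total mass $q_k(x)$.

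### 2.2 Examples

**Example 2.2 (Outcomes in the unit ball).** Let $B$ be the open unit ball. Suppose the signed potential outcomes sum to zero and have a density bounded above and away from zero on $H\cap B^K$. Then (A2) and (A3) are immediate. The fibers $\{y_k=x\}$, $x\in B$, have volumes bounded above and below, which gives (A1).

**Example 2.3 (Three uniform margins).** Let $K=3$, $d=1$, and let each $\mu_k$ be uniform on $(-1,1)$. Following Gross and Wagner (1950), put the density $\frac12\max_k|y_k|$ on the hexagon $H\cap(-1,1)^3$. Its marginal density at $x$ is $\frac12\big(x^2+2\int_{|x|}^1r\,dr\big)=\frac12$. So this is a regular null, with $q_k(x)=(2-|x|)/4$ and $q_*=1/4$.

**Example 2.4 (Mixability alone is not enough).** Let the outcomes be a uniformly random permutation of $(3U/2,-U,-U/2)$, with $U$ uniform on $(0,1)$. They sum to zero, (A1) and (A2) hold, and $\sum_k\mu_k((0,\infty))=1$.

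Put $\delta=m^{-1/2}$. By the bivariate central limit theorem, with probability bounded away from zero we have both $|\tau|\le\delta$ and $\sum_k\hat\mu_k((-\delta,\infty))\le1-\delta$. Every coupling then gives mass at least $\delta$ to $\{\max_ky_k\le-\delta\}$. Hence $M_2^2\ge4m^{-3/2}$, far above the rate $m^{-4}$ of a regular null.

## 3 Theoretical characterization of the null behavior

Let $\omega_d$ be the volume of the unit ball, and set

$$\varepsilon=(\omega_d\,m^{K-1})^{-1/d}.$$

### 3.1 Finite $p$

The limiting constant is defined on a random marked hypertree. Its root $o$ belongs to arm 1 and has a location drawn from $\mu_1$. Independently, each vertex of arm $k$ at location $x$ receives child edges from a Poisson process of pairs $(y,s)\in H\times\mathbb R^d$ with intensity $\nu_{k,x}(dy)\,ds/\omega_d$. Such an edge carries the mark $s$ and contains $K-1$ new vertices, one of each arm $l\ne k$, located at $y_l$.

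A *local rule* with parameters $R,\Delta,N\ge1$ assigns weights to the edges of a marked hypergraph in three steps.

1. It keeps only the edges with $|s_e|\le R$.
2. It deletes all edges through vertices whose degree then exceeds $\Delta$.
3. It gives each remaining edge a weight $w_e\ge0$. This weight is a measurable function of the isomorphism class of the edge's radius-$N$ neighborhood in what remains, with edges labeled by $|s|$.

All other edges get weight zero. We require $\sum_{e\ni v}w_e\le1$ at every vertex of every input. Define

$$c_{p,\Lambda}=\inf_{\text{local rules}}\Big\{\Lambda+\mathbb E\sum_{e\ni o}w_e\big(|s_e|^p-\Lambda\big)\Big\},\qquad c_p=\sup_{\Lambda\ge1}c_{p,\Lambda}.$$

So $c_{p,\Lambda}$ is the least cost of a local fractional matching when unmatched mass is charged $\Lambda$.

**Theorem 3.1.** *Under a regular null, for every $1\le p<\infty$,*

$$(M_p/\varepsilon)^p\to c_p\quad\text{in probability},\qquad\text{and}\qquad\Gamma(1+p/d)\int q_1^{-p/d}\,d\mu_1\le c_p<\infty .$$

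**Proof sketch.** The full proof is in Appendix C. Couplings are perfect fractional matchings of the observations. If mass may stay unmatched at price $\Lambda$, the problem is local and converges to its hypertree version. This gives the lower bound.

For the upper bound, we show that the dual potentials are uniformly integrable after an affine function is subtracted. Their upper tails are controlled by an expansion property, which we prove by counting linearly independent sets of edges. Their bulk is controlled by a discrete, stable form of the fact that only affine functions sum to zero on $H$. ∎

### 3.2 The case $p=\infty$

**Theorem 3.2.** *Under a regular null,*

$$M_\infty=(1+o_P(1))\Big(\frac{\log m}{\omega_d\,q_*\,m^{K-1}}\Big)^{1/d}.$$

**Proof sketch.** Just below this tolerance, some observation lies in no admissible tuple. Just above it, every observation lies in many. The estimate on dual potentials then excludes every certificate of infeasibility. ∎

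### 3.3 Null distribution of the plug-in estimator

**Corollary 3.3.** *Assume a regular null. Let $Z\sim\mathcal N(0,\sum_k\mathrm{Cov}(\mu_k))$ and $c=c_2\,\omega_d^{-2/d}$.*

1. *If $d<2(K-1)$, then $K^2m\,\mathrm{MW}_2^2(\hat\mu)\Rightarrow|Z|^2$.*
2. *If $d=2(K-1)$, then $K^2m\,\mathrm{MW}_2^2(\hat\mu)\Rightarrow|Z|^2+c$.*
3. *If $d>2(K-1)$, then $K^2m^{2(K-1)/d}\,\mathrm{MW}_2^2(\hat\mu)\to c$ in probability.*

**Proof.** Combine (1), Theorem 3.1 and $\sqrt m\,\tau\Rightarrow Z$. ∎

In particular, the estimation error at a regular null is $O_P(n^{-1/2})$ exactly when $d\le4(K-1)$.

For $d<2(K-1)$, the statistic can be compared with quantiles of $|Z|^2$ computed from the sample covariances. This covers the interaction in Section 1.1 with up to five outcomes. The resulting test has the nominal asymptotic size at each regular null. By the consistency theorem of Gao, Ge and Qian, its power tends to one at all bounded marginals with $\mathrm{MW}_2^2(\mu)>0$, including those with zero average contrast.

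## 4 Discussion

Our results leave several questions open.

- **Irregular nulls.** The calibration above is pointwise. Example 2.4 shows that other nulls have other rates, and we do not classify them. Unbounded outcomes are not covered either.
- **Finite populations.** A table of potential outcomes is an integral matching, whereas MOT permits fractional ones. Our lower bounds apply to integral matchings, but we do not know whether those attain the same order.
- **The constant.** We have no closed form for $c_p$, even in Example 2.3.

## References

- Ajtai, Komlós, Tusnády (1984). On optimal matchings. *Combinatorica* 4.
- Aldous (2001). The ζ(2) limit in the random assignment problem. *Random Structures Algorithms* 18.
- Ambrosio, Stra, Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.
- Armegioiu, Goldman, Grotto, Trevisan (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
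- Arratia, Goldstein, Gordon (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.
- Beck, Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Devlin, Kahn (2017). Perfect fractional matchings in k-out hypergraphs. *Electron. J. Combin.* 24(3).
- Frankston, Kahn, Narayanan, Park (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194.
- Gao, Ge, Qian (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.
- Goldman, Trevisan (2021). Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.* 2.
- Gross, Wagner (1950). A continuous Colonel Blotto game. RAND RM-408.
- Janson (1998). New versions of Suen's correlation inequality. *Random Structures Algorithms* 13.
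- Kravtsova (2025). k-Sample inference via multimarginal optimal transport. arXiv:2501.05645.
- Krivelevich (1996). Perfect fractional matchings in random hypergraphs. *Random Structures Algorithms* 9.
- Kuhn, Moscibroda, Wattenhofer (2006). The price of being near-sighted. *SODA*.
- Leighton, Shor (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9.
- Martin, Mézard, Rivoire (2005). Random multi-index matching problems. *J. Stat. Mech.* P09006.
- Mertens (2000). Random costs in combinatorial optimization. *Phys. Rev. Lett.* 84.
- Rudelson, Vershynin (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54.
- Shor, Yukich (1991). Minimax grid matching and empirical measures. *Ann. Probab.* 19.
- Wang, Wang (2016). Joint mixability. *Math. Oper. Res.* 41.

## A Notations

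We assume a regular null from now on. Constants $C$ depend only on $K,d,p$ and the marginals, unless a subscript adds a dependence. "Whp" means with probability tending to one.

The observations are $X_v$, for $v\in V=V_1\sqcup\dots\sqcup V_K$ with $|V_k|=m$. For a vertex set $U$, put $X(U)=\sum_{v\in U}X_v$. An *edge* $e$ has one vertex $e_k$ in each $V_k$, and its *mark* is

$$s_e=(X(e)-\tau)/\varepsilon.$$

Let $E_R=\{e:|s_e|\le R\}$, and let $\deg_R$ denote degrees in $E_R$. For $g:V\to\mathbb R$, write

$$g(e)=\sum_{v\in e}g_v,\qquad\langle g\rangle=\frac1m\sum_vg_v,\qquad\|g\|=\langle|g|\rangle.$$

For edge weights $w\ge0$, write $w(v)=\sum_{e\ni v}w_e$. Call $w$ a *packing* if $w(v)\le1$ for all $v$, and *perfect* if $w(v)=1$ for all $v$. Couplings correspond to perfect packings through $\pi=w/m$. By linear programming duality,

$$(M_p/\varepsilon)^p=\min_{w\text{ perfect}}\frac1m\sum_ew_e|s_e|^p=\max\{\langle f\rangle:f(e)\le|s_e|^p\text{ for all }e\}.\tag{2}$$

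Let $\hat{\mathcal A}$ be the space of functions $\phi_v=\alpha_k+\ell\cdot(X_v-\tau/K)$, $v\in V_k$, with $\ell\in\mathbb R^d$ and $\sum_k\alpha_k=0$. These functions satisfy

$$\langle\phi\rangle=0,\qquad\phi(e)=\varepsilon\ell\cdot s_e.\tag{3}$$

Put $\mathrm{dist}(g)=\min_{\phi\in\hat{\mathcal A}}\|g-\phi\|$.

## B Technical lemmas

### B.1 The random center

In the *fixed-center model*, $\tau$ is replaced in the definition of $s_e$ by a deterministic $t=t_m\to0$.

In both models, given all locations except one of those in $e$, the mark $s_e$ has density at most $Cm^{1-K}$. Hence $\mathbb E\deg_R(v)\le CR^d$. Two distinct edges each have a vertex that the other lacks, so in the fixed-center model we also have $\mathbb E\deg_R(v)^2\le CR^{2d}$ for $R\ge1$.

Let $\mathcal E_L=\{|\tau|\le Lm^{-1/2}\}$. By (A3), $\mathbb E\tau=0$, so $\mathbb P(\mathcal E_L^c)\le C/L^2$. It therefore suffices to prove whp statements and tightness on $\mathcal E_L$, for each fixed $L$.

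**Lemma B.1.** *If $U\subset V$ omits at least $\eta m$ vertices and $\Psi\ge0$ is measurable, then*

$$\mathbb E\big[\Psi((X_v)_{v\in U},\tau)\mathbf 1_{\mathcal E_L}\big]\le C_\eta L^d\sup_{|t|\le Lm^{-1/2}}\mathbb E\,\Psi((X_v)_{v\in U},t).$$

**Proof.** Some arm has $j\ge\eta m/K$ omitted vertices. By the local limit theorem for bounded densities, the sum of their locations has density at most $Cj^{-d/2}$. Given the locations in $U$, the density of $\tau$ is therefore at most $C_\eta m^{d/2}$. Integrate over $|t|\le Lm^{-1/2}$. ∎

For locations $x$, a center $t$ and $W\subset V$, let $N_W(x,t)$ count the edges of the resulting $E_R$ that meet $W$. Call a statistic $\Phi(x,t)$ *stable* if there are $A$ and $R\ge1$, independent of $m$, such that

$$|\Phi(x,t)-\Phi(x',t)|\le\frac Am\big(|W|+N_W(x,t)+N_W(x',t)\big)$$

whenever $x$ and $x'$ agree outside $W$.

**Lemma B.2.** *Let $\Phi$ be stable. If $\limsup\mathbb E\Phi(X,t_m)\le a$ for every $t_m\to0$, then $\Phi(X,\tau)\le a+o_P(1)$. If these means all converge to $a$, then $\Phi(X,\tau)\to a$ in probability.*

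**Proof.** The Efron–Stein inequality and the bound on $\mathbb E\deg_R^2$ give $\mathrm{Var}\,\Phi(X,t)=O(1/m)$. So for $\delta>0$, we have $\mathbb P(\Phi(X,t)>a+\delta)\to0$ uniformly in $|t|\le Lm^{-1/2}$.

Fix $W$ of size $\lceil\eta m\rceil$. Obtain $X'$ from $X$ by redrawing the locations in $W$ independently, and continue to compute $\tau$ from $X$. Apply Lemma B.1 with $U=V\setminus W$, taking for $\Psi$ the conditional probability that $\Phi(X',t)>a+\delta$. It shows that $\Phi(X',\tau)\le a+\delta$ whp.

The density bound gives $\mathbb E[N_W(X,\tau)+N_W(X',\tau)]\le CR^d|W|$. Hence

$$\mathbb E|\Phi(X,\tau)-\Phi(X',\tau)|\le C_{A,R}(\eta+1/m).$$

Apply Markov's inequality and let $\eta\to0$. For the second claim, use $-\Phi$ as well. ∎

### B.2 Poisson estimates

Let $N=\sum_iI_i$ be a finite sum of indicators, with mean $\lambda$. Suppose the indices carry a graph $\sim$ such that disjoint families with no edge between them are independent. Put

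$$b_1=\max_i\sum_{j\sim i\text{ or }j=i}\mathbb EI_j,\qquad b_2=\sum_i\sum_{j\sim i}\mathbb EI_iI_j.$$

Theorem 1 of Arratia, Goldstein and Gordon (1989) and Theorem 2 of Janson (1998) give, respectively,

$$|\mathbb P(N=0)-e^{-\lambda}|\le\lambda b_1+b_2,\qquad\mathbb P(N=0)\le\exp(-\lambda+b_2e^{2b_1}).\tag{4}$$

**Lemma B.3.** *Work in the fixed-center model with $1\le R^d\le m^{1/4}$, and discard a bounded number of vertices. Take boundedly many points $x_i\in\mathbb R^d$, pairwise more than $2R\varepsilon$ apart, and arms $k_i$. Let $N$ count the pairs $(i,e')$ such that $e'$ has one undiscarded vertex in each arm other than $k_i$, and $|x_i+X(e')-t|\le R\varepsilon$. Then, uniformly in $R$ and the points,*

$$\lambda=\mathbb EN=R^d\Big(\sum_iq_{k_i}(x_i)+o(1)\Big),\qquad\mathbb P(N=0)=e^{-\lambda}+O(R^{2d}/m).$$

*Moreover, $\mathbb E\theta^N\le(1+o(1))e^{-(1-\theta)\lambda}$ for $0\le\theta<1$, where $0^0=1$.*

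**Proof.** The formula for $\lambda$ follows from uniform continuity of the $q_k$.

Join two indicators if their tuples intersect. There are $O(m^{K-1})$ indicators, each with mean $O(R^dm^{1-K})$ and with $O(m^{K-2})$ neighbors. Two indicators with the same tuple cannot both occur, by the separation of the $x_i$. If the tuples differ, each has a vertex outside the other, so both occur with probability $O(R^{2d}m^{2-2K})$.

Thus $b_1=O(R^d/m)$ and $b_2=O(R^{2d}/m)$, and (4) gives the second claim. For the last claim, retain each indicator independently with probability $1-\theta$ and apply the second inequality of (4). ∎

### B.3 The population problem

Let $\mu$ denote the measure $\bigoplus_k\mu_k$ on the disjoint union of the $\Omega_k$, and let $q=q_k$ on $\Omega_k$. For a function $f=(f_k)$ on this union, put $f^\oplus(y)=\sum_kf_k(y_k)$. Kernels are taken with respect to $\mu$.

For $k\ne l$, let $q_{kl}(x)$ be the value at $-x$ of the convolution of the other $K-2$ densities. Define a bounded kernel by

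$$P(x,y)=q_{kl}(x+y)/q_k(x)\qquad(x\in\Omega_k,\ y\in\Omega_l,\ k\ne l),$$

and $P=0$ within an arm. Then $(I+P)f(x)$ is the $\nu$-conditional mean of $f^\oplus$ given $y_k=x$.

Let $\mathcal A$ be the space of functions $f_k(y)=\alpha_k+\ell\cdot y$ with $\sum_k\alpha_k=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$ in $L^2(q\mu)$. Its kernel is $\sum_i\phi_i(x)\phi_i(y)q(y)$ for an orthonormal basis $(\phi_i)$, and so is bounded.

**Lemma B.4.** *There is an operator $Q$ with bounded kernel such that $(I+Q)(I+P)=I-\Pi$.*

**Proof.** On $L^2(q\mu)$, the operator $P$ is compact and self-adjoint, and the quadratic form of $I+P$ is $\int(f^\oplus)^2d\nu$.

Suppose this form vanishes at $f$. Use the coordinates $y_1,\dots,y_{K-1}$ on $H\cap\prod_k\Omega_k$. Differentiate $f^\oplus=0$ in the sense of distributions, once in a component of $y_1$ and once in a component of $y_2$. Only the Hessian of $f_K$ survives. It therefore vanishes on the projection of $H\cap\prod_k\Omega_k$, which is $\Omega_K$ by (A2). So $f_K$ is affine, and by symmetry every $f_k$ is. Substituting back gives $f\in\mathcal A$.

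Put $P'=P+\Pi$. Then $I+P'$ is injective, hence invertible by the Fredholm alternative. Its inverse is $I+Q$, with

$$Q=-P'+P'(I+P')^{-1}P'.$$

This operator has a bounded kernel by Cauchy–Schwarz. Finally, $(I+P')\Pi=\Pi$ gives $(I+Q)\Pi=\Pi$, and the identity follows. ∎

For $\psi\in L^1(\nu)$ and $x\in\Omega_k$, put $\mathsf B\psi(x)=\int\psi\,d\nu_{k,x}$. Note that $\mathsf B1=q$.

**Lemma B.5.** *There is $a_0>0$ such that, for every $\eta>0$, some bounded Lipschitz function $\psi\ge a_0$ on $(\mathbb R^d)^K$ satisfies $\|\mathsf B\psi-1\|_{L^1(\mu)}\le\eta$.*

**Proof.** The map $\mathsf B:L^1(\nu)\to L^1(\mu)$ is continuous. It therefore suffices to show that, for some $j\ge1$, the function $1-q/j$ lies in the closure of the cone $\{\mathsf B\psi:\psi\ge0\}$.

Suppose not. By (A1) and (A3), $\gamma$ and $\nu$ are equivalent. For each $j$, the Hahn–Banach theorem gives a bounded $f$ with

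$$f^\oplus\le0\quad\nu\text{-a.e.},\qquad\int|f^\oplus|\,d\gamma<\frac1j\int|f^\oplus|\,d\nu.$$

Normalize so that $\int|f^\oplus|\,d\nu=1$, and subtract $\Pi f$, which leaves $f^\oplus$ unchanged. The function $h=(I+P)f$ is nonpositive, with $\|h\|_{L^1(\mu)}\le K/q_*$. Hence $f=h+Qh\le C$, with $C$ independent of $j$.

Put $\tilde f=\max(f,-KC)$. Then $f^\oplus\le\tilde f^\oplus\le0$, and

$$\|\tilde f-f\|_{L^1(\mu)}=\int(\tilde f^\oplus-f^\oplus)\,d\gamma\le1/j.$$

It follows that $\int|\tilde f^\oplus|\,d\nu\ge1-\|q\|_\infty/j$. But as $j\to\infty$, the functions $\tilde f^\oplus$ are uniformly bounded and tend to zero in $L^1(\gamma)$. Since $\nu\ll\gamma$, they also tend to zero in $L^1(\nu)$, a contradiction. ∎

## C Omitted proofs from Section 3

### C.1 The nearest edges

Fix an integer $D\ge1$. For $z\in V$, let $\mathcal S_z$ consist of the $D$ edges through $z$ with the smallest $|s_e|$, and let $r_z=\max_{e\in\mathcal S_z}|s_e|$.

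**Lemma C.1.** *We have $\max_zr_z^d/\log m\to1/q_*$ in probability. Also, $\langle(1+r)^a\rangle=O_P(1)$ for every fixed $a>0$.*

**Proof.** In the fixed-center model, condition on $X_z$ and use $\mathbb P(N<D)\le\theta^{-D}\mathbb E\theta^N$ in Lemma B.3, with $\theta$ small. The event $\{r_z>R\}$ does not involve the other vertices in the arm of $z$, so Lemma B.1 applies. For every $\eta>0$ and large $m$, we obtain

$$\mathbb P(r_z>R,\ \mathcal E_L)\le C_{D,\eta,L}\,e^{-(1-\eta)q_*R^d}\qquad(1\le R^d\le m^{1/4}).$$

A union bound gives the upper bound on the maximum. Integrating the tail then gives the moment bound.

For the lower bound, fix $\eta\in(0,1/2)$, let $R^d=(1-2\eta)\log m/q_*$, and work in the fixed-center model. Choose $k$ and a set $O\subset\Omega_k$ of positive measure on which $q_k\le(1+\eta)q_*$. For large $m$, the mean degree $\lambda(x)$ of a vertex at $x\in O$ is at most $(1-\eta)\log m$. So

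$$u:=\int_Oe^{-\lambda(x)}\,d\mu_k\ge\mu_k(O)\,m^{\eta-1}.$$

Among the first $\lfloor m/2\rfloor$ vertices of $V_k$, count those located in $O$ and isolated in $E_R$. By Lemma B.3, the mean of this count is $(1+o(1))mu/2\to\infty$. Two given vertices are both counted with probability at most

$$(1+o(1))u^2+C(R\varepsilon)^d=(1+o(1))u^2.$$

By Chebyshev's inequality, the count is positive whp. It ignores half of $V_k$, so Lemma B.1 transfers this conclusion to the center $\tau$. ∎

**Lemma C.2.** *Let $D\ge9K^2$. There are random $\delta_m>0$, with $1/\delta_m=O_P(1)$, such that whp the following holds. If $I\subset V_k$, $|I|\le\delta_mm$, and $J\subset V\setminus V_k$ meets every edge of $F_I=\bigcup_{z\in I}\mathcal S_z$, then $|J|\ge D|I|/(9K^2)$.*

**Proof.** Call an edge set $F$ *independent* if its incidence vectors are linearly independent over $\mathbb R$. Write $V(F)$ for its vertex set, and put $\Xi(F)=\prod_{e\in F}(1+|s_e|)^{d+1}$.

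*Step 1: independent sets are sparse.* We show that for a small constant $\delta_0\le1/K$, whp every independent $F$ with $1\le j=|F|\le\delta_0m$ and $\Xi(F)\le(m/j)^{j/6}$ satisfies

$$|V(F)|>(K-\tfrac43)|F|.\tag{5}$$

The incidence matrix of $F$ has a $j\times j$ minor that is a nonzero integer. Condition on the vertices outside this minor. In the fixed-center model, $(s_e)_{e\in F}$ then has density at most $(Cm^{1-K})^j$, so $\mathbb E[1/\Xi(F)]\le(Cm^{1-K})^j$ after enlarging $C$.

With $u=\lfloor(K-\frac43)j\rfloor$, the number of $j$-edge sets violating (5) is at most

$$\binom{Km}{u}\binom{u^K}{j}\le C^j(m/j)^{(K-4/3)j}j^{(K-1)j}.$$

By Markov's inequality and Lemma B.1, the failure probability on $\mathcal E_L$ is at most $C_L\sum_{1\le j\le\delta_0m}\big(C(j/m)^{1/6}\big)^j$. This tends to zero if $\delta_0$ is small.

Now put $A=\langle(1+r)^{12(d+1)}\rangle$ and $\delta_m=D^{-1}\min\{\delta_0,1/(DA)\}$. If $F\subset F_I$ has $j$ edges, then $j\le D\delta_mm$, and the AM–GM inequality gives

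$$\Xi(F)^{12/j}\le DAm/j\le(m/j)^2.$$

So (5) holds for every nonempty independent $F\subset F_I$.

*Step 2: $|F_I|\le3K|V(F_I)|$.* Any three distinct edges are independent. Indeed, the coefficients of a linear relation would sum to zero, and no three vertices of a cube are collinear. Three edges with two common vertices would span at most $3K-4$ vertices, contrary to (5). So any two vertices lie in at most two common edges of $F_I$.

Suppose a nonempty $F'\subset F_I$ has $u$ vertices, all of degree at least $3K$ in $F'$. Consider its normalized Gram matrix

$$G_{vv'}=\frac{\#\{e\in F':v,v'\in e\}}{\sqrt{\deg v\,\deg v'}}.$$

We have $\mathrm{tr}\,G=u$ and $\mathrm{tr}\,G^2\le u\big(1+\frac{2(K-1)}{3K}\big)\le\frac53u$. The rank of $F'$ equals that of $G$, so it is at least $(\mathrm{tr}\,G)^2/\mathrm{tr}\,G^2\ge\frac35u$. A basis of $F'$ then violates (5), because $K-\frac43\ge\frac53$.

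Hence we can exhaust $F_I$ by repeatedly deleting a vertex of degree below $3K$. This proves the bound.

*Step 3.* Let $F$ be a basis of $F_I$, so that $V(F)=V(F_I)$. Every edge meets both $I$ and $J$, and hence

$$(K-\tfrac43)|F|\le|V(F)|\le|I|+|J|+(K-2)|F|.$$

Thus $|F|\le\frac32(|I|+|J|)$. By Step 2,

$$D|I|=|F_I|\le3K^2|F|\le\tfrac92K^2(|I|+|J|).$$

The lemma follows since $D\ge9K^2$. ∎

### C.2 Edges with bounded marks

**Lemma C.3.** *There is $C_1$ such that, for each fixed $R\ge1$, whp*

$$\|R^{-d}\deg_R-q(X_\cdot)\|\le C_1R^{-d/2}\tag{6}$$

*and, simultaneously for all $g:V\to\mathbb R$,*

$$\mathrm{dist}(g)\le\frac{C_1}{mR^d}\sum_{e\in E_R}|g(e)|+C_1R^{-d/2}\|g\|_\infty.\tag{7}$$

**Proof.** *Step 1: comparison with a dense matrix.* For $k\ne l$, define the stable statistic

$$\Phi=\sup_{\|g\|_\infty\le1}\frac1m\sum_{z\in V_k}\Big|R^{-d}\sum_{e\in E_R,\,e\ni z}g_{e_l}-\frac1m\sum_{v\in V_l}q_{kl}(X_z+X_v)g_v\Big|.$$

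We claim that $\Phi\le CR^{-d/2}+o_P(1)$. By Lemma B.2, it suffices to bound its mean in the fixed-center model. Let $e'$ range over tuples from the other $K-2$ arms, and set

$$\hat q(x)=mR^{-d}\,\#\{e':|x+X(e')-t|\le R\varepsilon\},\qquad\varphi=\hat q-q_{kl}.$$

The function $\hat q$ is a probability density. Two distinct tuples have sums within $2R\varepsilon$ of each other with probability $O(R^dm^{1-K})$. Expanding the square therefore gives $\mathbb E\int\varphi^2\le C(mR^{-d}+1)$.

Let $\chi_i$, $\hat\chi_i$ and $\chi$ be the characteristic functions of $\mu_i$, of $\hat\mu_i$ and of the uniform law on the unit ball. The Fourier transform of $\varphi$ is

$$\mathcal F\varphi(\xi)=e^{\mathrm i\xi\cdot t}\chi(R\varepsilon\xi)\prod_{i\ne k,l}\hat\chi_i(-\xi)-\prod_{i\ne k,l}\chi_i(-\xi).$$

Hoeffding's inequality on a net of polynomial size gives $\sup_{|\xi|\le\varepsilon^{-2}}|\hat\chi_i-\chi_i|=o_P(1)$. Also, $e^{\mathrm i\xi\cdot t}\chi(R\varepsilon\xi)\to1$ locally uniformly, and the $\chi_i$ vanish at infinity. For $|\xi|>\varepsilon^{-2}$, both terms are uniformly $o(1)$. Since $|\mathcal F\varphi|\le2$, we conclude that $\mathbb E\|\mathcal F\varphi\|_\infty\to0$.

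For probability measures $\alpha,\beta$, define

$$[\varphi]_{\alpha,\beta}=\sup_{|f|,|g|\le1}\iint\varphi(x+y)f(x)g(y)\,d\alpha\,d\beta.$$

Then $\Phi=[\varphi]_{\hat\mu_k,\hat\mu_l}$, while Plancherel's theorem gives $[\varphi]_{\mu_k,\mu_l}\le C\|\mathcal F\varphi\|_\infty$.

We pass to samples by symmetrization, as in Rudelson and Vershynin (2007). Let $\hat\alpha$ be the empirical measure of $m$ independent draws $x_i$ from $\alpha$. Then $[\varphi]_{\hat\alpha,\beta}=\sup_g\frac1m\sum_i|\int\varphi(x_i+y)g(y)\,d\beta|$. With independent random signs $\sigma_i$, symmetrization and contraction give

$$\mathbb E[\varphi]_{\hat\alpha,\beta}-[\varphi]_{\alpha,\beta}\le2\,\mathbb E\int\Big|\frac1m\sum_i\sigma_i\varphi(x_i+y)\Big|\,d\beta\le\frac2{\sqrt m}\Big(\iint\varphi(x+y)^2\,d\alpha\,d\beta\Big)^{1/2}.$$

Apply this to arm $k$ and then to arm $l$, conditionally on the other arms. We get $\mathbb E\Phi\le CR^{-d/2}+o(1)$, as claimed.

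*Step 2: vertex averages.* Take $g\equiv1$ in Step 1. Since $\int q_{kl}(x+y)\,\mu_l(dy)=q_k(x)$, the law of large numbers gives (6).

For a kernel $P$, write $\hat Pg(z)=\frac1m\sum_vP(X_z,X_v)g_v$. By Step 1 and (6), the two functions

$$z\mapsto R^{-d}\sum_{e\in E_R,\,e\ni z}g(e)\qquad\text{and}\qquad z\mapsto q(X_z)\,(I+\hat P)g(z)$$

differ in norm by at most $CR^{-d/2}\|g\|_\infty$, whp for all $g$. Since $q\ge q_*$, the quantity $\|(I+\hat P)g\|$ obeys a bound of the form (7).

*Step 3: inversion.* By Lemma B.4, the kernel of $P+Q+QP+\Pi$ vanishes almost everywhere. All these kernels are bounded. So the matrix $\hat P+\hat Q+\hat Q\hat P+\hat\Pi$ has diagonal entries $O(1/m)$ and off-diagonal entries of expected absolute value $O(m^{-3/2})$. Uniformly in $g$, it follows that

$$\|g-\hat\Pi g\|\le C\|(I+\hat P)g\|+o_P(1)\|g\|_\infty.$$

The function $\hat\Pi g$ is the restriction of an element of $\mathcal A$ with slope $O(\|g\|_\infty)$. It is therefore within $C|\tau|\,\|g\|_\infty$ of $\hat{\mathcal A}$. This proves (7). ∎

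**Lemma C.4.** *(a) For every bounded Borel set $B$, $\frac1m\#\{e:s_e\in B\}\to\nu(H)\,\mathrm{vol}(B)/\omega_d$ in probability.*

*(b) For each $\eta>0$ and each sufficiently large fixed $R$, whp there are weights $w_e\ge a_0R^{-d}$ on $E_R$ with $\frac1m\sum_v|w(v)-1|\le\eta$.*

**Proof.** (a) The statistic is stable. Its fixed-center mean converges to the stated value, because $\rho_1*\dots*\rho_K$ is continuous and equals $\nu(H)$ at zero. Apply Lemma B.2.

(b) Take $\psi$ from Lemma B.5 with error $\eta/2$, and set $w_e=R^{-d}\psi(X_{e_1},\dots,X_{e_K})$. The statistic $\frac1m\sum_v|w(v)-1|$ is stable.

In the fixed-center model, $\mathbb E[w(v)\mid X_v=x]\to\mathsf B\psi(x)$ uniformly, since $\psi$ is Lipschitz and translation is continuous in $L^1$. The count of intersecting tuples in Lemma B.3 bounds the conditional variance by $C\|\psi\|_\infty^2(R^{-d}+1/m)$. So the statistic has mean at most $\eta/2+C\|\psi\|_\infty R^{-d/2}+o(1)$. Take $R$ large and apply Lemma B.2. ∎

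### C.3 The dual potentials

Fix $p\ge1$ and $\vartheta>0$, and define $R_m$ by $R_m^d=(1+\vartheta)\log m/q_*$. Call a triple $(g,b,\kappa)\in\mathbb R^V\times\mathbb R^d\times[0,\infty)$ *admissible* if

$$\|g\|=\mathrm{dist}(g),\qquad\langle g\rangle\ge0,\qquad g(e)+b\cdot s_e\le\kappa|s_e|^p\quad\text{for all }e\in E_{R_m}.$$

**Proposition C.5.** *For each $\eta>0$ there is $T\ge1$ such that, for large $m$, with probability at least $1-\eta$ every admissible triple satisfies*

$$\|g\|+|b|\le T\kappa,\qquad\|(g-T\kappa)_+\|\le\eta\kappa.$$

**Proof.** By homogeneity, assume $\|g\|+|b|+\kappa=1$. None of the events below depends on the triple.

*Step 1: the upper tail.* We show that for each $\zeta>0$ there is $T_0\ge1$ such that, for large $m$, with probability at least $1-\eta/3$,

$$\|(g-T_0)_+\|\le\zeta.\tag{8}$$

Choose $D\ge\max(9K^2,18K^4/\zeta)$. By Lemma C.1, whp all the sets $\mathcal S_z$ lie in $E_{R_m}$. Put

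$$h_z=\min_{e\in\mathcal S_z}\max_{v\in e\setminus\{z\}}(-g_v)_+.$$

Admissibility gives $g_z\le(1+r_z)^p+(K-1)h_z$.

The set $I=\{z:g_z>T_0\}$ has at most $m/T_0$ elements. Suppose $T_0\ge1/\delta_m$. For each level $a>0$, Lemma C.2 applies to $\{z\in I\cap V_k:h_z>a\}$, with $J=\{v\notin V_k:g_v<-a\}$. Integrating over $a$ gives $\frac1m\sum_{z\in I\cap V_k}h_z\le9K^2/D$. Summing over $k$ and using Cauchy–Schwarz,

$$\|(g-T_0)_+\|\le\frac{9K^4}D+\Big(\frac{\langle(1+r)^{2p}\rangle}{T_0}\Big)^{1/2}.$$

Both $1/\delta_m$ and $\langle(1+r)^{2p}\rangle$ are tight. So (8) holds for a large constant $T_0$.

*Step 2: the bulk.* Fix $\zeta>0$ with $(7+C_1+6C_1/a_0)\zeta\le1/4$, and take $T_0$ from Step 1. Choose $R\ge1$ so large that $KT_0R^{-d/2}\le\zeta$ and that Lemma C.4(b) provides weights $w$ with error $\zeta/(KT_0)$. We claim that

$$\kappa R^p+|b|R>\zeta.\tag{9}$$

Suppose not. Then $g(e)\le\zeta$ on $E_R$. Put $g'=\min(g,T_0)$ and $\tilde g=\max(g',-KT_0)$. We still have $\tilde g(e)\le\zeta$ on $E_R$, because an edge containing a raised value has negative sum. By (8) and $\langle g\rangle\ge0$,

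$$\frac1m\sum_ew_e\tilde g(e)\ge\langle\tilde g\rangle-\zeta\ge\|\tilde g-g'\|-2\zeta.$$

We have $\frac1m\sum_ew_e\le2$, and $|x|\le2\zeta-x$ whenever $x\le\zeta$. Therefore

$$\frac1m\sum_ew_e|\tilde g(e)|+\|\tilde g-g'\|\le6\zeta.$$

Now use $w_e\ge a_0R^{-d}$ and apply (7) to $\tilde g$:

$$\|g\|=\mathrm{dist}(g)\le7\zeta+\mathrm{dist}(\tilde g)\le(7+6C_1/a_0+C_1)\zeta\le\tfrac14.$$

Also $\kappa+|b|\le\zeta\le1/4$. This contradicts the normalization and proves (9).

*Step 3: the slope.* For $R'\ge1$ and $\sigma\in\{\pm1\}^d$, let

$$B_\sigma=\{s:|s|\le R',\ \sigma_is^i\ge R'/(2\sqrt d)\text{ for all }i\}.$$

By Lemma C.4(a), whp each $B_\sigma$ contains at least $a_1mR'^d$ marks, where $a_1>0$ does not depend on $R'$.

Put $T_1=3\|q\|_\infty/a_1$. The set $J=\{v:g_v<-T_1\}$ has at most $m/T_1$ elements. By (6), at most $mR'^d(a_1/3+C_1R'^{-d/2})$ edges of $E_{R'}$ meet it. For large $R'$, each $B_\sigma$ thus contains the mark of an edge that avoids $J$. Taking $\sigma$ to match the signs of $b$, we get

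$$\frac{|b|R'}{2\sqrt d}\le\kappa R'^p+KT_1.$$

Choose $R'$ so large that also $2\sqrt d\,KT_1R/R'\le\zeta/2$. Then (9) yields

$$\kappa\ge\kappa_0:=\frac{\zeta}{2(R^p+2\sqrt d\,RR'^{p-1})}.$$

Finally, apply Step 1 again with $\eta\kappa_0$ in place of $\zeta$, obtaining a level $T_0'$. The proposition holds with $T=T_0'/\kappa_0$. ∎

### C.4 The local limit

For a packing $w$, put

$$\mathcal J_\Lambda(w)=\Lambda+\frac1m\sum_ew_e(|s_e|^p-\Lambda).$$

**Lemma C.6.** *If $w$ is produced by a fixed local rule, then in probability*

$$\mathcal J_\Lambda(w)\to\Lambda+\mathbb E\sum_{e\ni o}w_e(|s_e|^p-\Lambda),\qquad\frac1m\sum_ew_es_e\to0,$$

*where the expectation is taken on the hypertree.*

**Proof.** Inserting or deleting one edge changes the pruned hypergraph in at most $K\Delta+1$ edges, and so changes boundedly many weights. Hence both statistics are stable. Each is an average over $o\in V_1$ of a bounded function of a bounded-depth marked neighborhood of $o$ in $E_R$.

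On the hypertree, the directions of the marks are uniform and independent of everything the rule sees. So $\mathbb E\sum_{e\ni o}w_es_e=0$. By Lemma B.2, it remains to show that in the fixed-center model the marked neighborhoods converge in total variation.

Fix a depth $N'$ and call vertices at depth below $N'$ *inner*. The neighborhood consists of the edges through inner vertices. Order the child edges of each vertex by increasing $|s|$. Fix a finite ordered rooted hypertree $F$ of depth at most $N'$, with $j$ edges and with arm labels. There are $(1+o(1))m^{(K-1)j}$ embeddings of $F$ with root $o$, and at most one of them represents the ordered neighborhood.

For a given embedding, choose one child vertex in each edge and replace its location by the variable $s_e$. Call the remaining locations *free*. This change of variables is triangular, with Jacobian $\varepsilon^{dj}=(\omega_dm^{K-1})^{-j}$. For fixed marks and free locations, all locations converge to the configuration $x^0$ in which every edge of $F$ sums to zero.

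Any set of at least two edges of a hypertree contains two edges that each have at least $K-1$ vertices lying in no other edge of the set. A linear combination involving at least two edges of $F$ therefore has at least $2(K-1)>K$ nonzero entries. Consequently each $x_v^0$ is a surjective linear function of the free locations. Moreover, for almost all free locations, the $x_v^0$ are distinct and no other edge inside $V(F)$ sums to zero.

The expected number of edges of $E_R$ with at least two vertices in $V(F)$ and at least one outside is $O(1/m)$. Lemma B.3 handles the edges with exactly one vertex in $V(F)$. So the conditional probability that no further edge meets an inner vertex tends to $\exp(-R^d\sum_{v\text{ inner}}q(x_v^0))$. Here $q$, and $\rho$ below, refer to the arm of $v$.

By bounded convergence and continuity of translation in $L^1$, the density of seeing $F$ with given ordered marks converges to

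$$\omega_d^{-j}\int\prod_v\rho(x_v^0)\,\exp\Big(-R^d\sum_{v\text{ inner}}q(x_v^0)\Big)\,d(\text{free locations}).$$

This is the corresponding density for the Poisson hypertree. These limits have total mass one, so Scheffé's lemma completes the proof. ∎

The next lemma is a form of the locality of packing programs (Kuhn, Moscibroda and Wattenhofer, 2006). We include a proof.

**Lemma C.7.** *For $\Lambda\ge1$ and $\eta>0$, some local rule $w$ satisfies $\mathbb E[\mathcal J_\Lambda(w)-\min\mathcal J_\Lambda]\le\eta$ for all large $m$. The minimum is over all packings.*

**Proof.** Only the edges of $E_R$, with $R=\Lambda^{1/p}$, matter. Put $a_e=\Lambda-|s_e|^p\in[0,\Lambda]$, so that the goal is to maximize $\sum_ea_ew_e$. Deleting the edges through vertices of degree above $\Delta$ loses at most $\Lambda$ per such vertex.

On the remaining edges, consider the concave function

$$\Theta(w)=\sum_ea_ew_e-\frac\beta2\sum_v(w(v)-1)_+^2,\qquad0\le w_e\le1.$$

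Its maximum is at least the best value of a packing on these edges, and its gradient is $\beta K\Delta$-Lipschitz. Run $N$ steps of projected gradient ascent from zero, with step size $1/(\beta K\Delta)$. By Theorem 3.1 of Beck and Teboulle (2009), the result $w'$ satisfies

$$\Theta(w')\ge\max\Theta-\beta K\Delta|E_R|/(2N).$$

Set $w_e=w_e'/\max(1,\max_{v\in e}w'(v))$. This is a packing, and it is computed from a neighborhood of bounded radius. Also $\sum_e(w_e'-w_e)\le\sum_v(w'(v)-1)_+$. Using $\Lambda x\le\beta x^2/2+\Lambda^2/(2\beta)$, we obtain

$$\sum_ea_ew_e\ge\Theta(w')-Km\Lambda^2/(2\beta).$$

The total expected loss, divided by $m$, is at most $C_\Lambda(1/\Delta+1/\beta+\beta\Delta/N)$. Choose $\Delta$ and $\beta$ large, and then $N$. ∎

### C.5 Proofs of the theorems

**Proof of Theorem 3.1.** *Lower bound.* A perfect packing has total weight $m$, so (2) gives $(M_p/\varepsilon)^p\ge\min\mathcal J_\Lambda$. By Lemmas C.6 and C.7 and Markov's inequality,

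$$(M_p/\varepsilon)^p\ge c_{p,\Lambda}-o_P(1)\qquad\text{for every }\Lambda\ge1.\tag{10}$$

*Upper bound.* Let $f$ attain the maximum in (2). Let $\phi\in\hat{\mathcal A}$ be nearest to $f$, with slope $\ell$. Put $g=f-\phi$ and $b=\varepsilon\ell$. By (3), the triple $(g,b,1)$ is admissible and $\langle g\rangle=(M_p/\varepsilon)^p$.

Fix $\eta\in(0,1)$. By Proposition C.5, with probability at least $1-\eta$ we have $\|g\|+|b|\le T$ and $\|(g-T)_+\|\le\eta$. Together with (10), this shows that $c_p\le T<\infty$.

On the same event, put $g'=\min(g,T)$. Every packing $w$ satisfies

$$\begin{aligned}(M_p/\varepsilon)^p-\eta\le\langle g'\rangle&=\frac1m\sum_ew_eg'(e)+\frac1m\sum_v(1-w(v))g'_v\\&\le\mathcal J_{KT}(w)-b\cdot\frac1m\sum_ew_es_e.\end{aligned}$$

Choose a local rule whose hypertree value is at most $c_{p,KT}+\eta$. By Lemma C.6 and $|b|\le T$, we get $(M_p/\varepsilon)^p\le c_p+3\eta$ with probability at least $1-\eta-o(1)$. Since $\eta$ is arbitrary, this and (10) prove the convergence.

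*Positivity.* Let $r_o$ be the smallest $|s_e|$ at the root of the hypertree. Every local rule has value at least $\mathbb E\min(\Lambda,r_o^p)$. Given that the root is at $x$, the variable $r_o^d$ is exponential with rate $q_1(x)$. Letting $\Lambda\to\infty$ gives the stated lower bound on $c_p$. ∎

**Proof of Theorem 3.2.** Every coupling uses an edge through each vertex. So Lemma C.1 with $D=1$ gives the lower bound.

For the upper bound, fix $\vartheta>0$ and suppose that $E_{R_m}$ carries no perfect packing. By Farkas' lemma, there is $f$ with $f(e)\le0$ on $E_{R_m}$ and $\langle f\rangle>0$. Subtract the nearest element of $\hat{\mathcal A}$, as above. This gives an admissible triple $(g,b,0)$ with $\langle g\rangle>0$.

On the event of Proposition C.5, however, $\kappa=0$ forces $g=0$. Since $\eta$ is arbitrary, $M_\infty\le\varepsilon R_m$ whp. Letting $\vartheta\to0$ completes the proof. ∎
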